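# Exact Minimax Individual Regret for High-Dimensional Distributed Online Optimization With Bounded Messages

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the smallest individual regret that an agent can guarantee in high-dimensional distributed online optimization. The costs are convex and Lipschitz on $\mathbb R^d$, and the comparator lies in a Euclidean ball. The horizon and the communication graphs, which may be directed and time-varying, are known in advance. States may be announced with a lag of $W\ge0$ rounds, which covers both the usual online problem and offline optimization. As $d\to\infty$, with message length superlinear but subexponential in $d$, the minimax regret of each agent over all protocols converges to the value of an explicit semidefinite program. The dual program yields gradient-free schemes that approach this value in every dimension. Their updates have the same form as those of the distributed online alternating direction method of multipliers (ADMM). We evaluate the program up to constants on paths, rings and grids. We also exhibit a directed network of $N$ agents on which, in high dimension, convex costs force $\Omega(\sqrt N)$ times the regret of linear costs.**

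***Index Terms*—Communication complexity, distributed optimization, individual regret, proximal methods, semidefinite programming.**

## I. Introduction

In distributed online optimization, each of $N$ agents observes a private stream of convex costs. An agent's *individual regret* evaluates its states on the costs of the entire network. Akbari, Gharesifard, and Linder [1] showed that an online ADMM, which takes no subgradient steps, has individual regret $\mathcal O(MN\sqrt T)$ over $T$ rounds on a connected undirected graph with $M$ edges. They were motivated by the $\mathcal O(1/T)$ offline rate of ADMM, and they asked about directed and time-varying graphs. Their work raises three questions. How good can updates of the ADMM form be? How much of their offline advantage survives online? Is two-way communication essential?

The strongest general bounds that we know of concern orders of growth. Wan et al. [2] obtain regret $\mathcal O(N\gamma^{-1/4}\sqrt{T\log N})$ for a gossip matrix with spectral gap $\gamma$, together with a lower bound $\Omega(N\gamma^{-1/4}\sqrt T)$ on particular graphs. Delays and compression are treated in [3]–[5]. The exact minimax regret is known for a single learner [6], and the benefit of advance information to a single learner is studied in [7]. In the offline setting, the multi-round lower bounds of [8] and [9] restrict the operations that agents may perform. Removing this restriction is posed as an open question in [8].

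In this note, we find the exact minimax value in the limit of high dimension, for every agent, horizon, lag, and known sequence of directed graphs. The lower bound restricts only the length of the messages. The matching algorithms have each agent minimize a weighted sum of its own costs plus a quadratic penalty, as ADMM does. With suitable coefficients, updates of this form are therefore optimal in this limit, including the constant.

The exact formula also addresses the other two questions. On paths, rings and grids of diameter $D$, with unit Lipschitz constants and a unit comparator radius, the value has order
$$
\frac{NDT}{\sqrt{(W+D)(T+W+D)}}.
$$
For long horizons, this is $N\sqrt{DT}$ at $W=0$ and $ND\sqrt{T/W}$ for $D\le W\le T$. For $T=1$ and $W\ge D$, it is the offline rate $ND/W$. On directed graphs, an agent may gain no more than a constant factor from hearing all the others directly (Example 5.4).

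Several of our tools have antecedents. Semidefinite programs over Gram matrices come from performance estimation [10], which is applied to given decentralized methods in [11]. Converting multipliers of orthogonality constraints into a method is an idea of Drori and Taylor [12]. Our nested estimates resemble agreement protocols [13]. The lower bound combines random embeddings, as in [14], with an argument in the spirit of round elimination [15]. The contribution here is a program for which these constructions meet exactly, for agents that know their whole cost functions and may encode them arbitrarily.

### A. Preliminaries

All norms are Euclidean, and $[x]_r$ is the projection of $x$ onto the centered ball of radius $r$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy.

*Nets and concentration* [16]: A ball of radius $r$ in $\mathbb R^d$ contains a $\delta$-net with at most $(1+2r/\delta)^d$ points. If $(X_k,X_k')$ are i.i.d. centered jointly Gaussian pairs with variances at most one, then, for an absolute $c_0>0$ and all $0<\epsilon\le1$,
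$$
\mathbb P\Big(\Big|\frac1d\sum_{k=1}^dX_kX'_k-\mathbb E X_1X'_1\Big|>\epsilon\Big)\le2\exp(-c_0\epsilon^2d). \tag{1}
$$

*Relative entropy:* $\mathrm{KL}$ is convex, and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Relative to a product law, the divergence of a joint law is at least the sum of the divergences of its marginals. Conditioning on an event of probability $p$ produces a divergence of at most $\ln(1/p)$ from the original law.

*Duality* [17]: If a semidefinite program is feasible and its dual is strictly feasible, then their optimal values agree.

## II. Problem Statement

Fix agents $\mathcal V=\{1,\dots,N\}$, a horizon $T\ge1$, an integer lag $W\ge0$, a radius $R>0$, and constants $L_i\ge0$. Put $S=T+W$ and $\Lambda=\sum_iL_i$. Let $\mathcal G_1,\dots,\mathcal G_S$ be arbitrary directed graphs on $\mathcal V$. The agents know all these data.

In round $s=1,\dots,S$, each agent $i$ does the following.

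1. It announces a state $z_i(s-W)\in\mathbb R^d$ if $s>W$. In every round, it sends a string of $B\ge1$ bits along each of its outgoing edges in $\mathcal G_s$.
2. It receives the strings sent to it.
3. If $s\le T$, it learns a convex $L_i$-Lipschitz function $f_i^s:\mathbb R^d\to\mathbb R$.

A *protocol* specifies the choices in step 1 as measurable functions of the agent's earlier observations and a shared random seed. Local computation is unrestricted. The case $W=0$ has the timing of [1]. A positive lag models a sensor that reports its estimate for time $t$ at time $t+W$. The case $T=1$ is offline optimization.

The individual regret of agent $j$ is
$$
\mathsf{Reg}^j=\sum_{t=1}^T\sum_{i=1}^Nf_i^t(z_j(t))-\min_{\|u\|\le R}\sum_{t=1}^T\sum_{i=1}^Nf_i^t(u).
$$
We study
$$
\mathsf M^j(d,B)=\inf_{\text{protocols}}\ \sup_{(f_i^t)}\ \mathbb E\,\mathsf{Reg}^j,
$$
where the costs are fixed before the seed is drawn.

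We call $e=(i,s)\in\mathcal V\times\{1,\dots,S\}$ a *step*. Let $\preceq$ be the partial order generated by $(i,s)\prec(l,s+1)$ whenever $l=i$ or $(i,l)$ is an edge of $\mathcal G_s$. Thus $e'\preceq e$ means that information can travel from $e'$ to $e$.

## III. Proximal Schemes

### A. Form of the Updates

A *proximal scheme* for agent $j$ is specified by fixed scalars $\alpha_{i,s}^t\ge0$, $a_{e'e}$ and $c_e^t$, with $a_{ee}>0$. At step $e=(i,s)$, agent $i$ forms
$$
F_e=\sum_{t\le\min\{s-1,T\}}\alpha_{i,s}^tf_i^t,\qquad b_e=\sum_{e'\prec e}a_{e'e}x_{e'},
$$
and computes
$$
x_e=\operatorname*{argmin}_{x\in\mathbb R^d}\Big\{F_e(x)+\langle b_e,x\rangle+\frac{a_{ee}}2\|x\|^2\Big\}. \tag{2}
$$
The agents forward the iterates that they know, and agent $j$ announces
$$
z_j(t)=\sum_{e\preceq(j,t+W)}c_e^tx_e. \tag{3}
$$

*Example 3.1:* The algorithm of [1], initialized at zero, is a proximal scheme. Its edge variables and multipliers are fixed linear combinations of earlier iterates. Its update is (2) with $F_{(i,s)}=f_i^{s-1}$ for $s\ge2$, and with $a_{ee}$ equal to the penalty parameter times the degree of $i$.

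### B. The Design Program

Consider vectors $u$, $x_e$ and $h_i^t$ in a Euclidean space of any finite dimension, with the convention $x_{i,S+1}=u$. Define
$$
V_j=\max\ \Big\{-\sum_{t=1}^T\sum_{i=1}^N\ \max_{t<s\le S+1}\langle h_i^t,x_{i,s}\rangle\Big\} \tag{4}
$$
subject to
$$
\begin{aligned}
&\|u\|\le R,\qquad \|h_i^t\|\le L_i,\\
&\langle x_{e'},u-x_e\rangle=0&&\text{for } e'\preceq e,\\
&\Big\langle \sum_ih_i^t,\,x_e\Big\rangle=0&&\text{for } e\preceq(j,t+W).
\end{aligned}
$$
With one scalar variable for each inner maximum, this is a semidefinite program in the Gram matrix of the vectors. That matrix has order $1+NS+NT$. Taking $e'=e$ shows that $\|x_e\|\le R$, so the feasible Gram matrices form a compact set and the maximum is attained. The dual variables of (4) will be the coefficients of the scheme.

## IV. The Minimax Individual Regret

Our main result identifies $V_j$ as the value of the problem in high dimension.

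*Theorem 4.1:* Fix the data of Section II and an agent $j$.

(i) For every $\varepsilon>0$, there is a proximal scheme, with coefficients independent of $d$, such that $\mathsf{Reg}^j\le V_j+\varepsilon$ for all $d$ and all admissible costs. Moreover, $\mathsf M^j(d,B)\le V_j+\varepsilon$ whenever $B\ge C_\varepsilon d$, where $C_\varepsilon$ depends on $\varepsilon$ and the fixed data but not on $d$.

(ii) There is an absolute constant $C$ such that, for all $d$ and $B$,
$$
\mathsf M^j(d,B)\ge V_j-C\Lambda RT\sqrt{\frac{S\ln(2NSBd)}d}.
$$

Consequently, if $B(d)/d\to\infty$ and $\ln B(d)=o(d)$, then
$$
\lim_{d\to\infty}\mathsf M^j(d,B(d))=V_j.
$$

The limit is the same for messages of $d\log d$ bits as for messages of any larger polynomial length. In particular, exchanging Hessians or other matrices does not improve it. All agents can approach their own values simultaneously by running one scheme for each $j$. Part (ii) is informative only when $d$ is large compared with the horizon. For fixed $d$ and $T\to\infty$, we claim only the upper bound.

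The proof uses Lemmas 4.2–4.7. The first gives a geometric form of $V_j$, the next two prove (i), and the last three prepare (ii).

A *configuration* consists of a finite-dimensional Euclidean space $\mathcal H$, a vector $u\in\mathcal H$ with $\|u\|\le R$, and subspaces $E_e$ such that $E_{e'}\subseteq E_e$ whenever $e'\preceq e$. We set $E_{i,s}=\{0\}$ for $s\le0$ and $E_{i,S+1}=\mathcal H$. Let $P_{i,s}$ be the orthogonal projection onto $E_{i,s}$, and put
$$
x_{i,s}=P_{i,s}u,\qquad C_i^t=\operatorname{conv}\{x_{i,s}:t<s\le S+1\}.
$$
One may think of $x_{i,s}$ as the estimate of the comparator held by agent $i$ in round $s$.

*Lemma 4.2:* We have
$$
V_j=\max_{\text{configurations}}\ \sum_{t=1}^T\ \min_{z\in E_{j,t+W}}\ \sum_{i=1}^NL_i\operatorname{dist}(z,C_i^t). \tag{5}
$$

*Proof:* For a compact convex set $C$,
$$
L\operatorname{dist}(z,C)=\max_{\|h\|\le L}\Big\{\langle h,z\rangle-\max_{x\in C}\langle h,x\rangle\Big\}.
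$$
By the minimax theorem, the $t$th term of (5) is the maximum of $-\sum_i\max_{x\in C_i^t}\langle h_i^t,x\rangle$ subject to $\|h_i^t\|\le L_i$ and $\sum_ih_i^t\perp E_{j,t+W}$. Every configuration therefore gives a feasible point of (4) with the same value.

Conversely, given a feasible point of (4), set $E_e=\operatorname{span}\{x_{e'}:e'\preceq e\}$. The constraints say that $x_e=P_eu$ and $\sum_ih_i^t\perp E_{j,t+W}$. The value of this configuration is at least that of the feasible point. ■

*Lemma 4.3:* For every $\varepsilon>0$, some proximal scheme satisfies $\mathsf{Reg}^j\le V_j+\varepsilon$ in every dimension.

*Proof:* Assign multipliers $\alpha_{i,s}^t\ge0$ to the terms of the inner maxima, $\nu,\mu_i^t\ge0$ to the squared norm constraints, and $a_{e'e},c_e^t$ to the two families of equalities. The dual of (4) minimizes
$$
\nu R^2+\sum_{i,t}\mu_i^tL_i^2.
$$
Its constraints are that $\sum_{s=t+1}^{S+1}\alpha_{i,s}^t=1$ for all $i,t$, and that the quadratic form
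$$
\begin{aligned}
Q={}&\nu\|u\|^2+\sum_{i,t}\mu_i^t\|h_i^t\|^2-\sum_{e'\preceq e}a_{e'e}\langle x_{e'},u-x_e\rangle\\
&-\sum_{i,t}\Big\langle h_i^t,\ z_j(t)-\sum_s\alpha_{i,s}^tx_{i,s}\Big\rangle
\end{aligned}
$$
is positive semidefinite. Here $z_j(t)$ stands for the expression (3).

The dual is strictly feasible. To see this, take uniform weights $\alpha$, set $a_{ee}=\mu_i^t=K$ and $\nu=KNS$, and set all remaining multipliers to zero. Since
$$
\|u\|^2+\|x\|^2-\langle x,u\rangle\ge\tfrac12(\|u\|^2+\|x\|^2),
$$
the form $Q$ is $K$ times a positive definite form plus a fixed form. It is positive definite for large $K$.

The dual value is therefore $V_j$. Mixing a nearly optimal point with this strictly feasible point gives a dual point with objective at most $V_j+\varepsilon$ and with $Q$ positive definite. The coefficient of $\|x_e\|^2$ in $Q$ is $a_{ee}$, so $a_{ee}>0$, and these multipliers define a proximal scheme.

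Run this scheme on any costs, and let $u\in\mathbb R^d$ with $\|u\|\le R$. Optimality in (2) gives $-b_e-a_{ee}x_e\in\partial F_e(x_e)$. Hence
$$
F_e(x_e)-F_e(u)\le\sum_{e':\,e'\preceq e}a_{e'e}\langle x_{e'},u-x_e\rangle. \tag{6}
$$
For the analysis only, choose $h_i^t\in\partial f_i^t(z_j(t))$. Then $\|h_i^t\|\le L_i$ and
$$
f_i^t(z_j(t))-\sum_s\alpha_{i,s}^tf_i^t(x_{i,s})\le\Big\langle h_i^t,\ z_j(t)-\sum_s\alpha_{i,s}^tx_{i,s}\Big\rangle. \tag{7}
$$
Sum (6) over $e$ and (7) over $i,t$. The weights sum to one and $x_{i,S+1}=u$, so
$$
\sum_{i,t}\big(f_i^t(z_j(t))-f_i^t(u)\big)\le\nu\|u\|^2+\sum_{i,t}\mu_i^t\|h_i^t\|^2-Q\le V_j+\varepsilon.
$$
This proves the claim. ■

*Lemma 4.4:* For every proximal scheme and every $\varepsilon>0$, there is an implementation with $\mathcal O(d)$ bits per message whose regret is larger by at most $\varepsilon$.

*Proof:* The minimizer in (2) is a $1/a_{ee}$-Lipschitz function of $b_e$. Its norm is at most $(\|b_e\|+L_i\sum_t\alpha_{i,s}^t)/a_{ee}$.

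Suppose each minimizer is rounded within distance $\delta\le1$ before it is used or sent. By induction on $s$, all the minimizers have norm at most $K$, and the announced states change by at most $K\delta$. Here $K$ is independent of $d$, $\delta$ and the costs. Choose $\delta$ with $T\Lambda K\delta\le\varepsilon$, and round to a $\delta$-net of the ball of radius $K$. A message then contains at most $NS$ iterates, each of $\lceil d\log_2(1+2K/\delta)\rceil$ bits. ■

We now construct the costs for the lower bound. By the proof of Lemma 4.2, we may fix a configuration and vectors $h_i^t$ such that
$$
\|h_i^t\|\le L_i,\qquad\sum_ih_i^t\perp E_{j,t+W},\qquad V_j=-\sum_{i,t}\max_{x\in C_i^t}\langle h_i^t,x\rangle. \tag{8}
$$
Set
$$
J=NS,\quad b=NB+d\ln(5d)+\ln J,\quad n=\lceil16J^3bd^2\rceil,\quad\epsilon_d=C_1\sqrt{\frac{S\ln n}d},
$$
where $C_1=\max\{1,\sqrt{3/c_0}\}$.

Let $\Gamma:\mathcal H\to\mathbb R^d$ be a random matrix with independent $\mathcal N(0,1/d)$ entries. Each agent will hold $\Gamma$ hidden among many decoys.

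For each $i$, take a complete $n$-ary tree of depth $S+1$ and an independent uniform *secret leaf* $\omega_i\in\{1,\dots,n\}^{S+1}$. Write $\omega_i|_s$ for its first $s$ digits. For $1\le s\le S+1$, label the node $\omega_i|_s$ with the matrix $\Gamma(P_{i,s}-P_{i,s-1})$. Label every other node at depth $s$ with an independent copy of this matrix.

Let $Y_i$ denote the labeled tree, and let $\Gamma_{i,w}$ be the sum of the labels on the path to the leaf $w$. Thus $\Gamma_{i,\omega_i}=\Gamma$. Restrictions of $\Gamma$ to orthogonal subspaces are independent. Hence the labels of $Y_i$ are independent, and $Y_i$ is independent of $\omega_i$. Given $\Gamma$, the pairs $(Y_i,\omega_i)$ are independent across agents.

Define
$$
f_i^t(x)=\max\Big\{L_i(\|x\|-2R),\ \max_{w:\ w|_{t+1}=\omega_i|_{t+1}}\big\langle[\Gamma_{i,w}h_i^t]_{L_i},x\big\rangle\Big\}. \tag{9}
$$
This function is convex and $L_i$-Lipschitz. The costs known at step $(i,s)$ are determined by $(Y_i,\omega_i|_s)$.

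*Lemma 4.5:* If $\epsilon_d\le1$, then $\hat u=[\Gamma u]_R$ satisfies
$$
\mathbb Ef_i^t(\hat u)\le\max_{x\in C_i^t}\langle h_i^t,x\rangle+5L_iR\epsilon_d.
$$

*Proof:* Write $h=h_i^t$ and condition on $\omega_i$. A leaf $w$ appearing in (9) has a common prefix with $\omega_i$ of length exactly $s$, for some $t<s\le S+1$. The pair $(\Gamma,\Gamma_{i,w})$ then has the law of
$$
\big(\Gamma,\ \Gamma P_{i,s}+\Gamma'(I-P_{i,s})\big),
$$
where $\Gamma'$ is an independent copy of $\Gamma$. Consequently, the quantities
$$
\|\Gamma_{i,w}h\|^2,\qquad\|\Gamma u\|^2,\qquad\langle\Gamma_{i,w}h,\Gamma u\rangle
$$
have means $\|h\|^2$, $\|u\|^2$ and $\langle h,x_{i,s}\rangle$.

By (1), they lie within $\epsilon_dL_i^2$, $\epsilon_dR^2$ and $\epsilon_dL_iR$ of their means for all such $w$, except with probability at most $6n^{S+1}n^{-3S}\le1/d\le\epsilon_d$.

When these estimates hold, the two projections multiply the inner product by a factor in $[(1+\epsilon_d)^{-1},1]$. They therefore change it by at most $2\epsilon_dL_iR$. The first term in (9) is at most $-L_iR$ at $\hat u$. Hence $f_i^t(\hat u)$ exceeds $\max_{x\in C_i^t}\langle h,x\rangle$ by at most $3\epsilon_dL_iR$. When the estimates fail, the excess is at most $2L_iR$. ■

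The next lemma shows that a short description of the tree reveals little about the continuation of the secret path.

*Lemma 4.6:* Let $e=(i,s)$, and let $\pi_e$ be the law of $\xi=\Gamma(I-P_e)$. If the event $A$ is determined by $(Y_i,\omega_i|_s)$, then, almost surely where $\mathbb P(A\mid\Gamma P_e)>0$,
$$
\mathrm{KL}\big(\operatorname{law}(\xi\mid A,\Gamma P_e)\,\big\|\,\pi_e\big)\le\frac1n\ln\frac1{\mathbb P(A\mid\Gamma P_e)}.
$$

*Proof:* For $k=1,\dots,n$, replace digit $s+1$ of $\omega_i$ by $k$, and let $\xi_k$ be the sum of the labels at depths greater than $s$ on the resulting path. The $\xi_k$ are i.i.d. with law $\pi_e$. They are independent of $\Gamma P_e$, which is the sum of the first $s$ labels on the secret path.

Digit $s+1$ is uniform and independent of $(\mathbf 1_A,\Gamma P_e,\xi_1,\dots,\xi_n)$. The conditional law of $\xi$ is therefore the average of the conditional laws of the $\xi_k$. By convexity and the product inequality, its divergence is at most $1/n$ times the divergence of the conditional law of $(\xi_1,\dots,\xi_n)$ from $\pi_e^{\otimes n}$. The latter is at most $\ln(1/\mathbb P(A\mid\Gamma P_e))$. ■

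Fix a deterministic protocol. Let $\bar z(t)=z_j(t)$ if $\|z_j(t)\|\le2R$, and let $\bar z(t)=0$ otherwise. Let $\hat z(t)$ be a nearest point to $\bar z(t)$ in a fixed $(R/d)$-net of the ball of radius $2R$, of size at most $(5d)^d$.

The *output* $O_e$ of a step $e$ consists of the messages sent at $e$, together with $\hat z(t)$ if $e=(j,t+W)$. It takes at most $\exp(b)$ values.

*Lemma 4.7:* The pair $(\Gamma,(O_e)_e)$ can be coupled with simulated outputs $(\tilde O_e)_e$ so that each $\tilde O_e$ is independent of $\Gamma(I-P_e)$ and
$$
\mathbb P(O_e\ne\tilde O_e\text{ for some }e)\le1/d.
$$

*Proof:* A *history* $\eta$ for $e=(i,s)$ assigns an output to every step $e'\prec e$. Run agent $i$ alone on its costs, feeding it the incoming messages recorded in $\eta$. Let $A_\eta$ be the event that its first $s-1$ outputs agree with $\eta$, and let $O^\eta$ be its $s$th output. Both are determined by $(Y_i,\omega_i|_s)$. Define the kernels
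$$
K_e(\cdot\mid\eta,\Gamma)=\operatorname{law}(O^\eta\mid A_\eta,\Gamma),\qquad
\tilde K_e(\cdot\mid\eta,\Gamma P_e)=\operatorname{law}(O^\eta\mid A_\eta,\Gamma P_e),
$$
using a fixed default law when the conditional probability of $A_\eta$ is zero.

List the steps in order of rounds. Prescribing the outputs of all steps listed before $e$ imposes a separate condition on each agent's pair $(Y_l,\omega_l)$. The condition on agent $i$ is $A_\eta$. These pairs are independent given $\Gamma$, so the true outputs are generated successively by the kernels $K_e$.

Generate the simulated outputs successively by the kernels $\tilde K_e$. For $e'\preceq e$, the matrix $\Gamma P_{e'}$ is a function of $\Gamma P_e$. The conditional law of $(\tilde O_{e'})_{e'\preceq e}$ given $\Gamma$ thus depends only on $\Gamma P_e$, and so
$$
\big((\tilde O_{e'})_{e'\preceq e},\ \Gamma P_e\big)\ \text{ is independent of }\ \Gamma(I-P_e). \tag{10}
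$$

It remains to compare the kernels. Put $p_\eta=\mathbb P(A_\eta\mid\Gamma P_e)$, and call $(\eta,\Gamma P_e)$ *rare* if $p_\eta<\exp(-Jb)$. There are at most $\exp((J-1)b)$ histories, and the true history can equal $\eta$ only on $A_\eta$. The true history therefore forms a rare pair with probability at most
$$
\sum_\eta\mathbb E\big[p_\eta\mathbf 1\{p_\eta<\exp(-Jb)\}\big]\le\exp(-b). \tag{11}
$$

Fix a pair that is not rare. Apply Lemma 4.6 to each event $A_\eta\cap\{O^\eta=o\}$, and average over $o$ with weights $\tilde K_e(o)$. The entropy of $\tilde K_e$ is at most $b$, so
$$
\mathrm{KL}\big(\operatorname{law}(\xi,O^\eta\mid A_\eta,\Gamma P_e)\,\big\|\,\pi_e\otimes\tilde K_e\big)\le\frac{(J+1)b}n.
$$
These two laws are therefore within $\theta=\sqrt{Jb/n}$ in total variation. The first has the form $\pi'(d\xi)K_e(o\mid\eta,\Gamma P_e+\xi)$, and taking marginals gives $\mathrm{TV}(\pi',\pi_e)\le\theta$. By the triangle inequality,
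$$
\int\mathrm{TV}\big(K_e(\cdot\mid\eta,\Gamma P_e+\xi),\ \tilde K_e(\cdot\mid\eta,\Gamma P_e)\big)\,\pi_e(d\xi)\le2\theta. \tag{12}
$$

Couple the two processes maximally at each step for as long as they agree. A first disagreement at $e$ with a rare pair has probability at most $\exp(-b)$, by (11). A first disagreement at $e$ with a pair that is not rare has probability at most $2\theta$, by (10) and (12) applied to the simulated history. Summing over the $J$ steps gives
$$
J\big(\exp(-b)+2\theta\big)\le\frac1{5d}+\frac1{2d}\le\frac1d,
$$
as required. ■

*Proof (Theorem 4.1):* Part (i) follows from Lemmas 4.3 and 4.4, each applied with $\varepsilon/2$.

For (ii), taking $z=0$ in (5) gives $V_j\le\Lambda RT$, and zero costs give $\mathsf M^j(d,B)\ge0$. We may therefore assume that $\epsilon_d\le1$. Fix the seed of the protocol, and use the costs (9).

If $\|z_j(t)\|\le2R$, retain the secret leaf in (9). Otherwise, retain the first term, which is then nonnegative. In both cases,
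$$
\sum_if_i^t(z_j(t))\ge\Big\langle\sum_i[\Gamma h_i^t]_{L_i},\ \bar z(t)\Big\rangle.
$$
Let $\tilde z(t)$ be the simulated version of $\hat z(t)$ from Lemma 4.7. Then $\|\tilde z(t)\|\le2R$. Replacing $\bar z(t)$ by $\hat z(t)$, and then by $\tilde z(t)$, changes the expectation of the right side by at most $\Lambda R/d+4\Lambda R/d$. Also,
$$
\mathbb E\big\|[\Gamma h_i^t]_{L_i}-\Gamma h_i^t\big\|\le\mathbb E\big|\|\Gamma h_i^t\|-\|h_i^t\|\big|\le L_i\sqrt{2/d}.
$$
By (8), $\Gamma\sum_ih_i^t=\Gamma(I-P_{j,t+W})\sum_ih_i^t$. This vector is centered and independent of $\tilde z(t)$, so their inner product has mean zero. We conclude that
$$
\mathbb E\sum_if_i^t(z_j(t))\ge-\Lambda R\big(5/d+2\sqrt{2/d}\big)\ge-8\Lambda R\epsilon_d.
$$
Using $\hat u$ as the comparator, Lemma 4.5 and (8) now give
$$
\mathbb E\,\mathsf{Reg}^j\ge V_j-13\Lambda RT\epsilon_d.
$$
This holds for every seed, the law of the costs does not depend on the seed, and the regret on these costs is bounded below. Averaging over the seed gives the same lower bound on the supremum over fixed cost sequences. Finally, $\ln n=\mathcal O(\ln(2NSBd))$, which proves (ii). ■

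*Remark 4.8 (Computation Load):* The program is solved once, before any cost is seen. Each agent then performs one proximal minimization per round for each scheme that it runs. On a fixed graph, forwarding along shortest paths uses at most $N$ vectors per edge per round for each scheme. The coefficients may involve the entire past, so the schemes need more memory and communication than the algorithm of [1]. We give no explicit bound on $C_\varepsilon$.

## V. Explicit Rates and Examples

Formula (5) turns both achievability and impossibility into questions about nested subspaces. Put
$$
\Psi(\Delta)=\frac T{\sqrt{(W+\Delta)(T+W+\Delta)}}.
$$

*Theorem 5.1:* The following bounds hold for every agent $j$.

(a) Suppose that $(i,s)\preceq(l,s+D)$ for all $i,l\in\mathcal V$ and $1\le s\le S-D$. Then $V_j\le3\Lambda R(D+1)\Psi(D+1)$. If $W=0$, then also $V_j\le\Lambda R\sqrt{(D+1)T}$.

(b) Let $\Delta\ge1$, and let $\phi,\phi':\mathcal V\to\{0,\dots,\Delta\}$ each increase by at most one along every edge of every $\mathcal G_s$. Then
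$$
V_j\ge\frac R2\,\Psi(2\Delta)\,\min_{y\in\mathbb R}\sum_iL_i|\phi(i)-\phi'(i)-y|.
$$

(c) Suppose that the graph is fixed, undirected and connected, with diameter $D<W$. With $\sigma=\min_{v\in\mathcal V}\sum_iL_i\operatorname{dist}(i,v)$,
$$
V_j\le\sigma R\sqrt{\frac T{W-D}}\Big(1+\sqrt{\frac D{W-D}}\Big).
$$

*Proof:* (a) Fix a configuration. Let $U_s=\sum_iE_{i,s}$, and let $m_s$ be the projection of $u$ onto $U_s$. Then $U_{s-D}\subseteq E_{i,s}\subseteq U_s$. Put $\tau=D+1$, $k=\lfloor W/\tau\rfloor$ and $s_l=t+1+l\tau$. Choose
$$
z=\frac1{k+1}\sum_{l=0}^km_{s_l-\tau}\in U_{t+W-D}\subseteq E_{j,t+W},\qquad
\bar x_i=\frac1{k+1}\sum_{l=0}^kx_{i,s_l}\in C_i^t.
$$
The vectors $x_{i,s_l}-m_{s_l-\tau}$ lie in the mutually orthogonal spaces $U_{s_l}\cap U_{s_l-\tau}^\perp$. Each is a projection of $m_{s_l}-m_{s_l-\tau}$. Hence
$$
(k+1)^2\|\bar x_i-z\|^2\le\sum_{l=0}^k\|m_{s_l}-m_{s_l-\tau}\|^2.
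$$
The increments of $m_s$ are orthogonal. The right side is therefore at most $R^2$, and its sum over $t$ is at most $(k+1)\tau R^2$. By the Cauchy–Schwarz inequality,
$$
V_j\le\Lambda R\min\Big\{\frac T{k+1},\sqrt{\frac{\tau T}{k+1}}\Big\}.
$$
This gives the claim for $W=0$. The general claim follows from $k+1\ge(W+\tau)/(2\tau)$, using the first term if $T\le W+\tau$ and the second otherwise.

(b) Take orthonormal vectors $p_r,q_r$ for $1-\Delta\le r\le T+W+\Delta$. Set
$$
u=\rho\sum_r(p_r+q_r),\qquad\rho=\frac R{\sqrt{2(T+W+2\Delta)}}.
$$
For $1\le s\le S$, let $E_{i,s}$ be spanned by the $p_r$ with $r\le s-\phi(i)$ and the $q_r$ with $r\le s-\phi'(i)$. The assumption on the edges makes this a configuration. For a given $t$, put
$$
g_i=\sum_{r=t-\Delta+1}^{t+W+\Delta-\phi'(i)}q_r-\sum_{r=t-\Delta+1}^{t+W+\Delta-\phi(i)}p_r.
$$
Counting coordinates gives $\langle g_i,x\rangle=\rho(\phi(i)-\phi'(i))$ for all $x\in C_i^t$, and $\|g_i\|^2\le2(W+2\Delta)$.

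All the $g_i$ agree on the coordinates with $r\le t+W$. For $z\in E_{j,t+W}$, the number $y=\langle g_i,z\rangle/\rho$ therefore does not depend on $i$, and
$$
\operatorname{dist}(z,C_i^t)\ge\frac{\rho\,|\phi(i)-\phi'(i)-y|}{\sqrt{2(W+2\Delta)}}.
$$
Substituting in (5) proves the claim.

(c) Fix a configuration and a vertex $v$ attaining $\sigma$. Put $m_s=x_{v,s}$, $W'=W-D$ and $I_t=\{t+1,\dots,t+W'\}$. Let $z^t$ and $\bar x_i^t$ be the averages of $m_s$ and $x_{i,s}$ over $s\in I_t$. Then $z^t\in E_{j,t+W}$ and $\bar x_i^t\in C_i^t$.

Let $\ell=\operatorname{dist}(i,v)\ge1$. Since $E_{v,s-\ell}\subseteq E_{i,s}\subseteq E_{v,s+\ell}$, the vector
$$
y_s=x_{i,s}-\tfrac12(m_{s-\ell}+m_{s+\ell})
$$
lies in $E_{v,s+\ell}\cap E_{v,s-\ell}^\perp$ and has norm $\frac12\|m_{s+\ell}-m_{s-\ell}\|$. Splitting $I_t$ into residue classes modulo $2\ell$ gives
$$
\sum_t\Big\|\sum_{s\in I_t}y_s\Big\|^2\le2\ell W'\sum_s\|y_s\|^2\le\ell^2W'R^2.
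$$
With $\delta_s=m_s-m_{s-\ell}$, we have $\sum_s\|\delta_s\|^2\le\ell R^2$ and
$$
W'(\bar x_i^t-z^t)=\sum_{s\in I_t}y_s+\frac12\sum_{l=1}^\ell(\delta_{t+W'+l}-\delta_{t+l}).
$$
The triangle and Cauchy–Schwarz inequalities now give
$$
\sum_t\|\bar x_i^t-z^t\|\le\ell R\sqrt T\,\frac{\sqrt{W'}+\sqrt\ell}{W'}.
$$
Multiply by $L_i$, sum over $i$, and use $\ell\le D$. ■

*Example 5.2 (Regret Versus Lag):* Consider a fixed strongly connected graph of diameter $D\ge1$. Suppose that two sets $A,A'$ each carry at least a fraction $c$ of $\Lambda$, and that the distance from $A$ to $A'$ is at least $cD$. Apply (a), and apply (b) with $\phi=\operatorname{dist}(A,\cdot)$ and $\phi'=0$. For all $j$, $T$ and $W$,
$$
V_j=\Theta\Big(\frac{\Lambda RDT}{\sqrt{(W+D)(T+W+D)}}\Big),
$$
with constants depending only on $c$. With equal $L_i$, this covers paths, directed and undirected rings, grids with a fixed number of axes, and complete graphs.

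If messages were unlimited, a lag of $D+1$ would give nonpositive regret, because each agent could minimize $\sum_if_i^t$ itself. With bounded messages and in the limit of high dimension, no fixed lag removes the $\sqrt T$ growth. For $T=1$, we obtain a multi-round lower bound for Lipschitz convex costs with no structural assumption, of the kind requested in [8].

*Example 5.3 (A Sharp Constant):* On the undirected path with vertices $1,\dots,N$, where $N\ge2$, apply (b) with $\phi(i)=i-1$ and $\phi'(i)=N-i$. Together with (c), this gives
$$
V_j=(1+o(1))\,R\sqrt{T/W}\,\min_v\sum_iL_i|i-v|
$$
as $W/N\to\infty$ and $T/W\to\infty$. When every $L_i=L$, the minimum equals $L\lfloor N^2/4\rfloor$.

*Example 5.4 (Directed Graphs):* Let $W=0$, $L_i=L$ and $T\ge N\ge2$. Take the directed ring $1\to2\to\dots\to N\to1$, and add an edge from every other agent to agent $N$.

If the costs are linear, or if messages are unlimited, agent $N$ learns $\sum_if_i^t$ by round $t+2$, up to rounding. Running gradient descent [18] separately on the odd and even rounds then gives regret $\mathcal O(NLR\sqrt T)$.

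For general convex costs, apply (b) with $\phi(i)=i\bmod N$ and $\phi'=0$. Together with (a), this gives
$$
V_N=\Theta(N^{3/2}LR\sqrt T),
$$
which is the same order as on the ring without the added edges. Fast incoming links alone do not suffice for convex costs in high dimension.

## VI. Conclusion and Future Work

For convex Lipschitz costs and a known sequence of directed graphs, we expressed each agent's minimax individual regret as the value of a semidefinite program, in the limit of high dimension with superlinear and subexponential messages. Gradient-free updates of the ADMM form approach this value at every lag. It remains open to find the value in a fixed dimension, to remove the advance knowledge of the graphs, and to identify the networks on which optimal coefficients can be chosen with short memory.
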